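# Inductive Matrix Completion without Target Incoherence: An nd/(d−n) Lower Bound, Nearly Attained by Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inductive matrix completion (IMC) of a $d\times d$ matrix of rank $r\le\min(n,d-n)$, given $n$ row features and $n$ column features. Each entry is observed with probability $p$, the noise is independent and centered with variance at most $\sigma^2$, and the target may be arbitrarily coherent. Let $N=nd/(d-n)$. For **every** pair of feature matrices, every estimator needs $\Omega(rN)$ observations and, for $p\le1/2$, has worst-case error $\Omega(\sigma\sqrt{rN/p})$. For uniformly random features with $\min(n,d-n)\gtrsim\log d$, both bounds are tight up to powers of $\log d$. Given $\sigma$ and a bound on the target's norm, a linearly convergent polynomial-time algorithm attains them up to logarithmic factors, including the logarithm of that bound over the desired accuracy. Thus side information that removes a vanishing fraction of the parameters can replace incoherence. Nuclear norm minimization does not achieve this. With random features, $r=1$ and $d-n\asymp\sqrt d$, it can have constant relative error on a constant fraction of noiseless entries, whereas $\widetilde O(d^{3/2})$ entries suffice.

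## 1 Introduction

In IMC, an unknown matrix has the form $L^*=X_LM^*X_R^\top$. The features $X_L,X_R\in\mathbb R^{d\times n}$ are known, and the core $M^*$ has rank $r$ [Jain and Dhillon, 2013; Xu et al., 2013]. The usual reason to use features is that they reduce the number of parameters from order $rd$ to order $rn$.

Zhou, Dong and Kong [2026] study this model under heavy-tailed noise. For Huber gradient descent they state local linear convergence from $O(rn\log d)$ observations, with error $\widetilde O(\sigma\sqrt{rn/p})$. Their model includes a target incoherence parameter $\mu_0$, and their initialization condition depends on $\|L^*\|_\infty$. However, their local sampling condition (their equation (8)) involves only the incoherence of the *features*. It comes from their Lemma B.2, which asserts a restricted isometry property (RIP) over all low-rank cores.

Such a lemma would remove target incoherence at no cost, which is attractive because that assumption concerns the unknown matrix. Existing guarantees that dispense with it use at least order $n^2$ observations [Zilber and Nadler, 2022]. Guarantees involving $\mu_0$ do no better in the worst case, since $\mu_0$ can be of order $n/r$.

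The lemma cannot hold as stated (Remark 3.6). This leaves three questions. **(i)** How many observations does any estimator need when the target may be coherent, and how small can its error be? **(ii)** Can an efficient algorithm reach these limits under two noise moments? **(iii)** Does nuclear norm minimization reach them?

**Table 1.** Guarantees for features of bounded incoherence. Logarithmic factors are omitted, and $\kappa$ is the condition number.

| Result | Further conditions | Noise | Observations | Frobenius error |
|---|---|---|---|---|
| Chen [2015] | $\mu_0$-incoherent target | none | $\mu_0rn$ | $0$ |
| Yang and Ma [2026] | $\mu_0$-incoherent target | small, sub-Gaussian | $\kappa^2\mu_0^2r^2n$ | $\sigma\sqrt{n/p}\,\mathrm{poly}(\kappa,r)$ |
| Zilber and Nadler [2022] | none | small, arbitrary | $n^2$ | $\lVert\mathcal P_\Omega\xi\rVert_F/\sqrt p$ |
| Upper bound here | random features | two moments | $rN$ | $\sigma\sqrt{rN/p}$ |
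| Lower bound here | any features, $p\le1/2$ | Gaussian | $rN$ | $\sigma\sqrt{rN/p}$ |

### 1.1 Our Contributions

Throughout, $r\le\min(n,d-n)$ and $N=nd/(d-n)$.

**(i)** For all features, $rN/4$ observations are insufficient. For $p\le1/2$, the minimax error is at least of order $\sigma\sqrt{rN/p}$ (Theorem 3.5). Hence the rates of Zhou et al. can extend to coherent targets, up to logarithms, only if $d-n\ge d/\mathrm{polylog}(d)$.

**(ii)** Under a restricted isometry condition on the features alone, and given $\sigma$ and a bound on $\|L^*\|_F$, Algorithm 1 converges linearly from zero (Theorem 3.7). It needs no condition on coherence, on $\kappa$, or on the signal-to-noise ratio. For random features with $\min(n,d-n)\gtrsim\log d$, we match both lower bounds up to logarithms (Corollary 3.8).

**(iii)** Under the same feature condition, of order at least $r$, and with $d-n\lesssim d/\log d$, nuclear norm minimization needs $\Omega(\min\{d^2,\ rd^3/(d-n)^2\})$ observations (Theorem 3.9). It pays the factor $d/(d-n)$ twice.

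### 1.2 Related Work

Xu et al. [2013], Chen [2015], Zhang et al. [2018] and Yang and Ma [2026] treat incoherent targets. Jain and Dhillon [2013] and Zilber and Nadler [2022] allow coherent ones at a sample size quadratic in $n$. Their feature assumption is weaker than ours, and Section 4.2 shows that feature incoherence alone cannot give our sample size.

Cai and Zhang [2015] and Zhong et al. [2015] obtain near-linear sample sizes when every observation has fresh Gaussian features. They also note that rank-one measurements fail the usual RIP. Their model has no ambient dimension, so the factor $d/(d-n)$ does not arise.

The closest algorithmic work is that of Kelner et al. [2023]. Without side information, they complete 99% of the rows and columns of any low-rank matrix. They complete the whole matrix from $\widetilde O(dr^{1+o(1)})$ entries when its singular subspaces keep a constant angle from all $\Omega(d)$-sparse vectors. We borrow two of their ideas: trimming heavy residual rows, and confining large residual entries to a few rows and columns. In our setting the angle can tend to zero, and the task is to obtain the optimal dependence on it.

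We also use singular value projection with fresh samples [Jain and Netrapalli, 2015], decoding from real parity checks [Candès and Tao, 2005], and the $\ell_{2,1}$ norm for outlying rows [Xu et al., 2012]. The clipping follows work on heavy-tailed completion [Minsker, 2018; Wang and Fan, 2025].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. The Frobenius, nuclear and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. Row $i$ of $A$ is $A_i$, and $\|A\|_{2,1}=\sum_i\|A_i\|$. The map $\mathcal P_\Omega$ zeroes entries outside $\Omega$, and $E_I$ is the diagonal projection onto the coordinates in $I$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume $d\ge3$.

## 2 Problem Formalization and Algorithm

Let $X_L,X_R\in\mathbb R^{d\times n}$ have orthonormal columns, and put

$$s=d-n,\qquad \alpha=\frac nd,\qquad \gamma=\frac sd,\qquad N=\frac n\gamma,\qquad \Lambda=\frac{d^2}{\min(n,s)},\qquad m=pd^2 .$$

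Note that $\alpha^2\Lambda\le N$. Let $\mathcal F=\{X_LMX_R^\top: M\in\mathbb R^{n\times n}\}$, and let $\mathcal F_r$ consist of its members of rank at most $r$, where $1\le r\le\min(n,s)$. For an arbitrary $L^*\in\mathcal F_r$, we observe the entries of $Y=L^*+\xi$ indexed by $\Omega$.

Set $P_L=X_LX_L^\top$ and $Q_L=\mathrm{Id}-P_L$, and similarly on the right. Members of $\mathcal F$ satisfy the parity checks $Q_LL=0$ and $LQ_R=0$. An unobserved spike can be detected through these checks, but its trace is faint when $\gamma$ is small. We amplify it with

$$H_L=\alpha^{-1/2}P_L+\gamma^{-1/2}Q_L,\qquad H_R=\alpha^{-1/2}P_R+\gamma^{-1/2}Q_R .$$

Define

$$\|A\|_H=\|H_LAH_R\|,\qquad \phi(B,B')=\|BH_R\|_{2,1}+\|B'^\top H_L\|_{2,1}.$$

The function $\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$ acts entrywise. The absolute constants $K_0,C_1,C_2,C_3$ below are fixed in Appendix C, and $K$ is the parameter in Assumption 3.3.

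> **Algorithm 1: Trim, Decode and Project**
>
> **Input:** $\mathcal P_\Omega Y$, $\Omega$, $X_L,X_R$, $p,r,K,\sigma,T$, a starting point $L_0\in\mathcal F_r$, and $R_0>0$. Set $k=\lfloor K/K_0\rfloor$.
>
> **Phase 1: Splitting.** Extract independent Bernoulli batches $\Omega_1,\dots,\Omega_T\subseteq\Omega$ with rates $q_t=\frac p{2T}+\frac p4\,2^{t-T}$ (Lemma A.4).
>
> **Phase 2: Robust decoding.** For $t=1,\dots,T$, put
> $$q=q_t,\qquad R=R_{t-1},\qquad \nu=R^2/k+\sigma^2\Lambda,\qquad \tau=\sqrt{q\nu/\log d}.\tag{1}$$
>
> 1. *Trim.* Form $\mathcal P_{\Omega_t}\psi_\tau(Y-L_{t-1})$. Let $I$ and $J$ index its rows and columns of squared norm above $C_1q\nu$. Zero them, divide by $q$, and call the result $W$.
> 2. *Decode.* Find $G\in\mathcal F$ and $B,B'\in\mathbb R^{d\times d}$ with
> $$\|G-W-B-B'\|_H\le C_2\nu/\tau,\qquad \phi(B,B')\le240\sqrt k\,R.\tag{2}$$
> If there are none, take $G=0$.
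> 3. *Project.* Set $L_t=\mathrm{SVD}_r(L_{t-1}+G)$ and $R_t=R/2+C_3\sigma\sqrt{rN\log d/q}$.
>
> **Output:** $L_T$.

## 3 Theoretical Analysis

**Assumption 3.1 (Sampling).** Each index lies in $\Omega$ independently with probability $p\in(0,1]$.

**Assumption 3.2 (Noise).** The $\xi_{ij}$ are independent of one another and of $\Omega$, with $\mathbb E\xi_{ij}=0$ and $\mathbb E\xi_{ij}^2\le\sigma^2$.

These two assumptions are always in force. The third is imposed only where stated.

**Assumption 3.3 ($K$-spread features).** The integer $K$ satisfies $1\le K\le\min(n,s)$. For $(P,Q)\in\{(P_L,Q_L),(P_R,Q_R)\}$ and every $K$-sparse $x\in\mathbb R^d$,

$$\|Px\|^2\le4\alpha\|x\|^2,\qquad \tfrac14\gamma\|x\|^2\le\|Qx\|^2\le4\gamma\|x\|^2 .$$

For $K=1$, the first inequality is ordinary feature incoherence. Haar features, meaning uniformly random orthonormal columns, allow $K\asymp\min(n,s)/\log d$ (Lemma A.2).

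**Definition 3.4 (Minimax error).** For fixed features, $\mathcal E$ is the infimum of those $\varepsilon$ for which some estimator satisfies $\mathbb P(\|\widehat L-L^*\|_F>\varepsilon)\le1/10$ for all $L^*\in\mathcal F_r$ and all admissible noise laws. If there is no such $\varepsilon$, then $\mathcal E=\infty$.

**Theorem 3.5 (Lower Bounds for All Features).** *For every $X_L,X_R$:*

*(a) If $m\le rN/4$, then $\mathcal E=\infty$, even without noise.*

*(b) If $p\le1/2$, then $\mathcal E\ge\frac{\sigma}{400}\sqrt{rN/p}$, even with Gaussian noise.*

These bounds concern the whole class $\mathcal F_r$. They do not contradict faster rates for incoherent targets.

**Remark 3.6 (RIP needs $n^2$ entries).** Suppose $p^{-1}\|\mathcal P_\Omega L\|_F^2\in[1-\delta,1+\delta]$ for all $L\in\mathcal F_1$ with $\|L\|_F=1$. Let $x_i,y_j\in\mathbb R^n$ be the feature rows. Summing over the $n^2$ cores $e_ae_b^\top$ gives

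$$(1-\delta)n^2\le\sum_{(i,j)\in\Omega}p^{-1}\|x_i\|^2\|y_j\|^2.$$

Testing the core proportional to $x_iy_j^\top$ shows that each summand is at most $1+\delta$. Hence $|\Omega|\ge n^2(1-\delta)/(1+\delta)$. This version of the known obstruction for rank-one measurements rules out Lemma B.2 of Zhou et al. for incoherent features with $n\gg r\log d$.

**Theorem 3.7 (Global Linear Convergence).** *Suppose the features are $K$-spread with $K\ge K_0$, that $\|L_0-L^*\|_F\le R_0$, and that*

$$m\ge C\,T\,\frac{rn^2}{K}\log d.\tag{3}$$

*With probability at least $1-d^{-7}$, Algorithm 1 satisfies*

$$\|L_T-L^*\|_F\le2^{-T}R_0+C\sigma\sqrt{\frac{rN\log d}{p}} .$$

In particular, one may take $L_0=0$ and any $R_0\ge\|L^*\|_F$.

**Corollary 3.8 (Minimax Rate).** *Let $X_L,X_R$ be Haar, with $\min(n,s)\ge C\log d$. With probability at least $1-d^{-10}$ over the features, the following holds for all $p\le1/2$. If $m\le rN/4$, then $\mathcal E=\infty$. If $m\ge CrN\log^3d$, then*

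$$c\,\sigma\sqrt{\frac{rN}{p}}\ \le\ \mathcal E\ \le\ C\sigma\sqrt{\frac{rN\log d}{p}} .$$

*When $\sigma>0$ and $\|L^*\|_F\le d^{10}\sigma$, Algorithm 1 started at zero attains the upper bound in $O(\log d)$ iterations.*

To cover the unbounded class $\mathcal F_r$, the proof uses a starting point that we do not know how to compute efficiently.

**Theorem 3.9 (Failure of Nuclear Norm Minimization).** *Suppose the features are $K$-spread with $K\ge r$, that $\gamma\le c/\log d$, and that*

$$m\le c\min\{d^2,\ rd^3/s^2\}.$$

*The matrix $L^*=P_LE_{[r]}P_R$ has rank $r$ and condition number at most $4/3$. With probability at least $3/4$, every solution of*

$$\min\{\|L\|_*:\ L\in\mathcal F,\ \mathcal P_\Omega L=\mathcal P_\Omega L^*\}$$

*satisfies $\|\widehat L-L^*\|_F\ge\frac12\|L^*\|_F$.*

**Computational Complexity.** Each iteration solves one semidefinite feasibility problem of size polynomial in $d$ and computes one SVD. The proof exhibits a point satisfying (2) with both right-hand sides halved, so an approximate solver suffices.

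**Proof Sketch.** A subspace of codimension $s$ contains $r$ independent vectors supported on $s+r$ coordinates. It also contains $r$ orthonormal vectors with all but a $\gamma$ fraction of their energy on $r$ coordinates. These facts give the two lower bounds.

For the upper bound, we first show that $W$ differs from the true residual by a matrix of small $H$-norm plus a few corrupted rows and columns. Some corruptions are unobserved spikes, so their positions are unknown. Next, we show that (2) corrects them. Erasure decoding can amplify Euclidean error by $\gamma^{-1/2}$ on each side, but it amplifies $H$-weighted error by only a constant. Finally, the SVD converts this estimate into a Frobenius contraction.

## 4 Examples

### 4.1 Few Parity Checks

Take Haar features, $r=1$, $s=\lceil\sqrt d\,\rceil$ and no noise. The features remove only about a $d^{-1/2}$ fraction of the parameters. Nevertheless, Algorithm 1 recovers any fixed unit-norm target to accuracy $d^{-10}$ from $O(d^{3/2}\log^3d)$ entries with high probability. Theorem 3.5 shows that $\Omega(d^{3/2})$ entries are necessary. By Theorem 3.9, nuclear norm minimization can have relative error $1/2$ with $cd^2$ entries.

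### 4.2 The Dependence on $K$

The factor $n^2/K$ in (3) is necessary up to logarithms, even when $d\ge2n$. Let $d'\ge2n'$, $n'\ge C\log d'$ and $r\le n'$. Lemma A.2 gives $d'\times n'$ features that are $K$-spread with $K\asymp n'/\log d'$. Place $b$ copies along a block diagonal. The resulting features have $n=bn'$ and $d=bd'$, and they remain $K$-spread.

Apply Theorem 3.5(a) to targets supported in the first block. It gives $\mathcal E=\infty$ whenever $pd'^2\le rn'/4$, and hence whenever $m\le c\,rn^2/(K\log d)$.

## 5 Conclusion

Without target incoherence, no choice of features gives an effective dimension below order $nd/(d-n)$. Random features with $\min(n,d-n)\gtrsim\log d$ attain it up to logarithms, under two noise moments.

**Limitations and Future Work.** We treat square matrices with equal feature dimensions and exact side information. The logarithmic gaps remain open. Algorithm 1 needs $K$, $\sigma$ and $R_0$, uses a fresh batch in each iteration, and has not been tested numerically. We do not know whether a factored gradient method attains the same bounds.

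# Supplementary Materials

**Roadmap of the Appendix.** Appendix A collects the tools, including the decoding lemma. Appendices B, C, D and E prove Theorem 3.5, Theorem 3.7, Corollary 3.8 and Theorem 3.9, respectively. A statement about $P,Q,H$ without a subscript applies on both sides.

## A Technical Lemmas

**Lemma A.1 (Matrix Bernstein; Tropp, 2012).** *Let $Z_l$ be independent centered matrices with at most $d$ rows and columns. Suppose $\|Z_l\|\le b$, and that $\|\sum\mathbb EZ_lZ_l^\top\|$ and $\|\sum\mathbb EZ_l^\top Z_l\|$ are at most $v$. With probability at least $1-d^{-12}$,*

$$\Big\|\sum Z_l\Big\|\le C\big(\sqrt{v\log d}+b\log d\big).$$

Consider independent positive semidefinite summands of norm at most $b$ whose sum has mean of norm at most $a$. After centering we may take $v=ab$. The sum therefore deviates from its mean by at most

$$a/2+Cb\log d\tag{4}$$

with the same probability.

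**Lemma A.2 (Haar features).** *If $\min(n,s)\ge C\log d$, then Haar features are $K$-spread with $K=\lfloor c\min(n,s)/\log d\rfloor$, with probability at least $1-d^{-10}$.*

*Proof.* This is the standard net argument. For a uniformly random projection $P$ of rank $a$ and a fixed unit vector $x$, we have $\sqrt{d/a}\,\|Px\|\in[0.9,1.1]$ except with probability $2e^{-c'a}$ [Vershynin, 2018, Lemma 5.3.2].

Take a $1/10$-net of the unit sphere of each $K$-dimensional coordinate subspace. There are at most $(21d)^K$ net points in total, so a union bound covers all of them and all four projections. On each sphere, the supremum of $\sqrt{d/a}\,\|Px\|$ is then at most $1.1/0.9<2$. The infimum is at least $0.9-0.2>1/2$. ∎

**Lemma A.3 (Consequences of spreading).** *We have $H\succeq\mathrm{Id}$ and $\|H\|^2=\Lambda/d$. For $K$-spread features:*

*(a) If $|I|\le K$, then $\|E_IP\|^2\le4\alpha$, $\|HE_I\|^2\le8$ and $\|HE_{I^c}H^{-1}\|\le4$.*

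*(b) For $a\in[0,\infty)^d$, $\|H\operatorname{diag}(a)H\|\le8(\|a\|_\infty+\|a\|_1/K)$.*

*(c) If $I$ indexes the $K$ longest rows of $A$, then $\|HE_{I^c}A\|_F\le\sqrt{8/K}\,\|A\|_{2,1}$.*

*(d) If $|I|\le K$, there is a matrix $D_I$ with $D_IP=P$, $D_IE_I=0$ and $\|HD_IH^{-1}\|\le7$.*

*Proof.* We have $\|Hx\|^2=\|Px\|^2/\alpha+\|Qx\|^2/\gamma$. This gives the opening claims and, with Assumption 3.3, the first two bounds in (a). The third follows from $\|HE_{I^c}H^{-1}\|\le1+\sqrt8$.

For (b) and (c), sort the entries of $a$, or the row norms of $A$, in decreasing order and cut them into blocks of size $K$. Every value in a block is at most the average of the preceding block. Apply $\|HE_I\|^2\le8$ to each block and sum.

For (d), put $D_I=\mathrm{Id}-(QE_I)^+Q$. By Assumption 3.3, the pseudoinverse has range $\mathbb R^I$ and norm at most $2\gamma^{-1/2}$, and $(QE_I)^+QE_I=E_I$. The two identities follow. Moreover,

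$$\|HD_Ix\|\le\|Hx\|+2\sqrt8\,\gamma^{-1/2}\|Qx\|\le7\|Hx\|.\qquad∎$$

**Lemma A.4 (Splitting).** *If $\sum_tq_t\le p$, one can generate from $\Omega$ independent Bernoulli sets $\Omega_t\subseteq\Omega$ with rates $q_t$.*

*Proof.* We use the usual coupling. Let $\pi$ be the law of a random set containing each $t$ independently with probability $q_t$. This set is nonempty with probability $p'\le p$. With probability $p'/p$, give an observed index a label set drawn from $\pi$ conditioned to be nonempty. Give all other indices the empty set. The label sets are then independent with law $\pi$. Let $\Omega_t$ consist of the indices whose label set contains $t$. ∎

**Lemma A.5 (Decoding).** *Let the features be $K$-spread, and let $A\in\mathcal F$ have a decomposition $A=A_0+B+B'$. For every $M$ of rank at most $2r$,*

$$\langle A,M\rangle\le49\alpha\Big(\sqrt{2r}\,\|A_0\|_H+\sqrt{8/K}\,\phi(B,B')\Big)\|M\|_F .$$

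*Proof.* Let $I$ and $J$ index the $K$ longest rows of $BH_R$ and $B'^\top H_L$. Take $D_I$ for the left features and $D_J$ for the right features. Set $\Phi=H_LD_IH_L^{-1}$ and $\Psi=H_RD_JH_R^{-1}$.

Because $A\in\mathcal F$, we have $A=\alpha H_LD_IAD_J^\top H_R$. Because $D_IE_I=0$ and $D_JE_J=0$, this becomes

$$A=\alpha\,\Phi\,\big(H_LA_0H_R+H_LE_{I^c}BH_R+H_LB'E_{J^c}H_R\big)\Psi^\top .$$

Pair the first term with $M$ using $\|M\|_*\le\sqrt{2r}\|M\|_F$. Bound the other two in Frobenius norm by Lemma A.3(c). Finally, use $\|\Phi\|,\|\Psi\|\le7$. ∎

## B Proof of Theorem 3.5

**A Bayesian bound.** Let $\mathcal V\subseteq\mathcal F_r$ be a fixed linear subspace. Suppose that, with probability at least $1/5$ over $\Omega$, it contains a subspace of dimension at least $b>0$ on which $\|\mathcal P_\Omega A\|_F^2\le\lambda\|A\|_F^2$. We claim that

$$\mathcal E\ge\frac\sigma{10}\sqrt{b/\lambda}\quad\text{if }\lambda>0,\qquad \mathcal E=\infty\quad\text{if }\lambda=0.\tag{5}$$

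We may round $b$ up to an integer. Give $L^*$ the isotropic Gaussian prior of variance $u^2$ on $\mathcal V$. For $\lambda,\sigma>0$, use $N(0,\sigma^2)$ noise. On the stated event, the posterior is Gaussian with at least $b$ covariance eigenvalues no smaller than $v=(u^{-2}+\lambda/\sigma^2)^{-1}$. For $\lambda=0$, use zero noise, and the same holds with $v=u^2$.

By Anderson's inequality, a ball of given radius has the most Gaussian mass when centered at the mean. Thus every ball of radius $\sqrt{vb}/10$ has posterior mass at most

$$\mathbb P(\chi_b^2\le b/100)\le(e/100)^{b/2}<1/5.$$

Every estimator therefore errs by more than $\sqrt{vb}/10$ with probability at least $4/25>1/10$. Letting $u\to\infty$ proves (5).

Below, $V\in\mathbb R^{d\times r}$ has orthonormal columns in the range of $P_R$, and

$$\mathcal V=\{X_LUV^\top:U\in\mathbb R^{n\times r}\},\qquad\dim\mathcal V=nr .$$

**Part (a).** Fix $J$ with $|J|=s+r$. The range of $P_R$ meets $\mathbb R^J$ in dimension at least $r$, so we may take $V$ supported on $J$. All members of $\mathcal V$ are then supported on $[d]\times J$. The expected number of observations there is

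$$pd(s+r)\le2ms/d\le nr/2.$$

With probability at least $1/2$ there are fewer than $nr$, and $\mathcal P_\Omega$ has a nonzero kernel in $\mathcal V$. Apply (5) with $\lambda=0$.

**Part (b), $\gamma\ge1/10$.** Take any $V$. The quadratic form $\|\mathcal P_\Omega A\|_F^2$ on $\mathcal V$ has expected trace $pnr$. With probability at least $1/2$ its trace is at most $2pnr$, so at least $nr/2$ eigenvalues are at most $4p$. Apply (5) and use $n\ge N/10$.

**Part (b), $\gamma<1/10$.** Since $\operatorname{tr}Q_R=s$, some set $J$ of size $r$ has $\sum_{j\in J}\|Q_Re_j\|^2\le r\gamma$. Choose $V$ whose span contains $P_Re_j$ for all $j\in J$. For these $j$ we have $\|V_j\|=\|P_Re_j\|$, and therefore $\sum_{j\notin J}\|V_j\|^2\le r\gamma$.

Let $\Omega'=\Omega\cap([d]\times J)$ and $\Omega''=\Omega\setminus\Omega'$. The form $\|\mathcal P_{\Omega''}A\|_F^2$ on $\mathcal V$ has trace

$$\sum_{(i,j)\in\Omega''}\|(X_L)_i\|^2\|V_j\|^2,$$

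whose mean is at most $pnr\gamma$. By Markov's inequality, with probability at least $1/3-1/10>1/5$, we have $|\Omega'|\le3dr/4$ and this trace is at most $10pnr\gamma$.

On that event, the kernel of $\mathcal P_{\Omega'}$ in $\mathcal V$ has dimension at least $nr-3dr/4\ge nr/6$. Restricted to this kernel, the form $\|\mathcal P_\Omega A\|_F^2$ has at least half its eigenvalues at most $120p\gamma$. Apply (5) with $b=nr/12$ and $\lambda=120p\gamma$. ∎

## C Proof of Theorem 3.7

Consider one iteration, in the notation (1). The numbers $q,R,\nu,\tau$ are deterministic, and

$$\tau^2\log d=q\nu,\qquad \frac\nu\tau=\sqrt{\frac{\nu\log d}{q}}=\frac{\tau\log d}{q}.\tag{6}$$

Since $q\ge p/(2T)$ and $k\ge K/(2K_0)$, condition (3) gives

$$q\ge C_4\,r\alpha^2\log d/k,\tag{7}$$

where the constant $C_4$ will be chosen last.

Different batches may contain the same entry, and hence the same noise value. We therefore control the whole noise matrix first and then condition on it.

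### C.1 The Noise

Put $\bar\xi=\psi_{\tau/2}(\xi)$, $w_i=\sum_j\min(\xi_{ij}^2,\tau^2)$ and $w'_j=\sum_i\min(\xi_{ij}^2,\tau^2)$. We claim that, for an absolute constant $C_0$ and with probability at least $1-d^{-10}$,

$$\|H_L\operatorname{diag}(w)H_L\|\le C_0\nu,\qquad\|H_R\operatorname{diag}(w')H_R\|\le C_0\nu,\qquad\|\bar\xi\|_H\le C_0\nu/\tau.\tag{8}$$

The first matrix is a sum of the independent positive semidefinite terms $\min(\xi_{ij}^2,\tau^2)H_Le_ie_i^\top H_L$. Each has norm at most $8\tau^2$, and the mean of the sum has norm at most $\sigma^2\Lambda\le\nu$. Apply (4) and (6). The second bound is symmetric.

For the third, $|\mathbb E\bar\xi_{ij}|\le\mathbb E(|\xi_{ij}|-\tau/2)_+\le\sigma^2/(2\tau)$. Hence $\|\mathbb E\bar\xi\|_H\le\sigma^2\Lambda/(2\tau)$. Apply Lemma A.1 to $H_L(\bar\xi-\mathbb E\bar\xi)H_R$ with $b=8\tau$ and $v=8\sigma^2\Lambda$, and use (6). This proves (8).

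Because $H\succeq\mathrm{Id}$, (8) also gives $w_i,w'_j\le C_0\nu$.

### C.2 Feasibility of the True Residual

Condition on the noise and on all earlier batches. Suppose that (8) holds and that $\Delta=L^*-L_{t-1}\in\mathcal F_{2r}$ has $\|\Delta\|_F\le R$. We show that, with probability at least $1-d^{-10}$ over $\Omega_t$, the choice $G=\Delta$ satisfies (2) with both right-hand sides halved. Each statement below about rows has an identical version for columns.

**Trimming.** Let $Z=\psi_\tau(\Delta+\xi)$ and $\rho_i=\|Z_i\|^2$. Then

$$\rho_i\le2\|\Delta_i\|^2+2w_i.$$

Let $\widehat\rho_i=\|(\mathcal P_{\Omega_t}Z)_i\|^2$. By the scalar case of (4), all rows and columns satisfy

$$|\widehat\rho_i-q\rho_i|\le q\rho_i/2+C'q\nu,$$

except with probability $2d^{-11}$. Set $C_1=3+3C_0+C'$.

A row with $\|\Delta_i\|^2\le R^2/k$ has $\rho_i\le2(1+C_0)\nu$, so it is not trimmed. Conversely, an untrimmed row has $\rho_i\le4C_1\nu$. Thus

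$$|I|,|J|\le k,\qquad I\supseteq I_0:=\{i:\rho_i>4C_1\nu\},\qquad J\supseteq J_0,$$

where $J_0$ is the column analogue of $I_0$. The sets $I_0$ and $J_0$ do not depend on $\Omega_t$.

Write $\Pi A=E_{I^c}AE_{J^c}$. By Lemma A.3(a), $\|\Pi A\|_H\le16\|A\|_H$.

**Sampling error.** Let $F=E_{I_0^c}(q^{-1}\mathcal P_{\Omega_t}Z-Z)E_{J_0^c}$, so that $W=\Pi Z+\Pi F$. For $i\notin I_0$,

$$\rho_i\le\min(2\|\Delta_i\|^2,4C_1\nu)+2w_i.$$

Lemma A.3(b) and (8) give

$$\Big\|\sum_{i\notin I_0}\rho_iH_Le_ie_i^\top H_L\Big\|\le8(4C_1\nu+2R^2/K)+2C_0\nu\le C\nu .$$

Since $\|He_j\|^2\le8$, Lemma A.1 applies to $H_LFH_R$ with $b=8\tau/q$ and $v=C\nu/q$. By (6), $\|F\|_H\le C\nu/\tau$ except with probability $d^{-12}$.

**Clipping error.** Write

$$Z=\Delta+\bar\xi+U+S,$$

where $U$ is supported on $\{|\Delta_{ij}|\le\tau/2\}$ and $S$ on its complement. Then $|S_{ij}|\le4|\Delta_{ij}|$.

Also, $|U_{ij}|\le2\tau$, and $U_{ij}=0$ unless $|\xi_{ij}|>\tau/2$. Hence $|U_{ij}|\le8\min(\xi_{ij}^2,\tau^2)/\tau$. For unit vectors $x,y$, Cauchy–Schwarz and (8) give

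$$|x^\top H_LUH_Ry|\le\frac8\tau\Big(\sum_iw_i(H_Lx)_i^2\Big)^{1/2}\Big(\sum_jw_j'(H_Ry)_j^2\Big)^{1/2}\le\frac{8C_0\nu}\tau .$$

Consequently, for a sufficiently large absolute constant $C_2$,

$$\Delta-W=(\Delta-\Pi\Delta-\Pi S)-\Pi(\bar\xi+U+F),\qquad\|\Pi(\bar\xi+U+F)\|_H\le\frac{C_2\nu}{2\tau}.\tag{9}$$

**Locating the large entries.** By Lemma A.3(a),

$$\sum_{i\in I'}\|\Delta_i\|^2\le4\alpha R^2\qquad\text{whenever }|I'|\le k.\tag{10}$$

Thus $I_1=\{i:\|\Delta_i\|^2>4\alpha R^2/k\}$ has fewer than $k$ elements.

Let the columns of $V$ be an orthonormal basis of the row space of $\Delta$. Then $V=P_RV$ and $\|V\|_F^2\le2r$. By the same argument, $J_1=\{j:\|V_j\|^2>8\alpha r/k\}$ has fewer than $k$ elements.

For $i\notin I_1$ and $j\notin J_1$, the identity $\Delta=\Delta VV^\top$ and (7) with $C_4\ge128$ give

$$\Delta_{ij}^2\le\|\Delta_i\|^2\|V_j\|^2\le\frac{32\alpha^2rR^2}{k^2}\le\frac{\tau^2}4.$$

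So every nonzero entry of $S$ lies in a row of $I_1$ or a column of $J_1$.

**Weighted norms of these rows and columns.** We claim that every row or column $z$ of $\Pi S$ satisfies

$$\|Hz\|^2\le8\alpha^{-1}\|z\|^2.\tag{11}$$

If $n\le s$, this follows from $\|H\|^2=1/\alpha$.

Otherwise $\alpha>1/2$. Whenever $|\Delta_{ij}|>\tau/2$, either $|Z_{ij}|>\tau/4$ or $|\xi_{ij}|>\tau/4$. The number of such entries in an untrimmed row is therefore at most

$$\frac{16(\rho_i+w_i)}{\tau^2}\le\frac{16(4C_1+C_0)\log d}{q}\le\frac{64(4C_1+C_0)}{C_4}\,k\le K$$

for large $C_4$. Thus $z$ is $K$-sparse, and (11) follows from Lemma A.3(a).

**The feasible point.** Put

$$B=E_I\Delta-E_{I_1}\Pi S,\qquad B'=\Delta E_J-E_I\Delta E_J-E_{I_1^c}\Pi S.$$

Then $B+B'=\Delta-\Pi\Delta-\Pi S$.

Each of the two terms of $B$ has at most $k$ nonzero rows. Its row $z$ with index $i$ satisfies $\|H_Rz\|\le12\alpha^{-1/2}\|\Delta_i\|$. For $E_I\Delta$ this holds because $z$ lies in the range of $P_R$. For the second term it follows from (11) and $|S_{ij}|\le4|\Delta_{ij}|$.

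The three terms of $B'$ satisfy the same bounds for columns. Here we also use that the columns of $E_I\Delta E_J$ are $k$-sparse.

By Cauchy–Schwarz and (10), each of the five terms contributes at most $24\sqrt kR$ to $\phi$. Hence $\phi(B,B')\le120\sqrt kR$. Together with (9), this proves feasibility.

### C.3 Convergence Proof

Let $G$ be the algorithm's choice. Subtracting the feasible point above expresses $G-\Delta\in\mathcal F$ in the form required by Lemma A.5, with $\|A_0\|_H\le2C_2\nu/\tau$ and $\phi\le480\sqrt kR$.

The matrix $L_t$ is a best rank-$r$ approximation of $L^*+(G-\Delta)\in\mathcal F$, so $L_t\in\mathcal F_r$. Comparing it with the competitor $L^*$ gives

$$\|L_t-L^*\|_F^2\le2\langle G-\Delta,L_t-L^*\rangle.$$

Lemma A.5 and (6) now yield

$$\|L_t-L^*\|_F\le C_3\alpha\sqrt{\frac{r\log d}q}\Big(\frac R{\sqrt k}+\sigma\sqrt\Lambda\Big)+C_5\sqrt{\frac kK}\,R,$$

where $C_3=196\sqrt2\,C_2$ and $C_5=98\cdot480\sqrt8$. Neither constant depends on $K_0$ or $C_4$.

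Take $K_0=16C_5^2$, and require also $C_4\ge16C_3^2$. Using (7) and $\alpha^2\Lambda\le N$, we obtain

$$\|L_t-L^*\|_F\le R/2+C_3\sigma\sqrt{rN\log d/q}=R_t.$$

Each iteration adds at most $2d^{-10}$ to the failure probability. Condition (3) forces $T\le d^2$, so induction gives $\|L_T-L^*\|_F\le R_T$ with probability at least $1-d^{-7}$. Finally, $q_t\ge p\,2^{t-T}/4$ implies

$$R_T=2^{-T}R_0+C_3\sigma\sqrt{rN\log d}\,\sum_{t=1}^T\frac{2^{t-T}}{\sqrt{q_t}}\le2^{-T}R_0+7C_3\sigma\sqrt{\frac{rN\log d}p}.\qquad∎$$

The proof also permits a random $L_0$, provided $(L_0,\xi)$ is independent of the batches. One then adds $\mathbb P(\|L_0-L^*\|_F>R_0)$ to the failure probability.

## D Proof of Corollary 3.8

The starting point comes from a weak lower isometry that holds for all low-rank matrices simultaneously.

**Lemma D.1.** *Let the features be $K$-spread, and put $h=K/(6400\alpha)$. If $p\ge Cr\min(1/h,n/h^2)\log d$, then with probability at least $1-d^{-10}$,*

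$$\|\Delta\|_F\le12d^2\|\mathcal P_\Omega\Delta\|_\infty\qquad\text{for all }\Delta\in\mathcal F_{2r}.$$

*Proof.* Let $z$ lie in the range of $P$, and let $I$ index its $K$ largest coordinates in modulus. Then $z=D_IE_{I^c}z$. Lemma A.3(c) and (d) give

$$\alpha^{-1/2}\|z\|=\|Hz\|\le20\|z\|_1/\sqrt K.$$

By Cauchy–Schwarz, any set of at most $h$ coordinates carries at most a quarter of $\|z\|_1$.

Now let $\Delta\in\mathcal F_{2r}$ have $\|\Delta\|_F=1$, and put $\epsilon=1/(12d^2)$. Form a bipartite graph on rows and columns whose edges are the entries with $|\Delta_{ij}|\ge3\epsilon$. The non-edges carry at most a quarter of the total mass $\sum_{ij}|\Delta_{ij}|\ge1$.

Repeatedly delete a vertex of current degree at most $h$. Each deletion removes at most a quarter of that row's or column's original mass. All deletions together remove at most half the total mass, so some edges survive. They form a subgraph on $I\times J$ with minimum degree above $h$. It has at least $h(|I|+|J|)/2$ edges, and also at least $h^2$ edges.

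The $a\times b$ matrices of rank at most $2r$ in the Frobenius unit ball have an $\epsilon$-net of size at most $(5/\epsilon)^{2r(a+b)}$. To see this, write them as $UV^\top$ with $\|U\|\le1$ and $\|V\|_F\le1$, and take $\epsilon/2$-nets of these two balls.

Suppose first that $ph\ge Cr\log d$. Fix such a net for each pair $(I,J)$. There are at most $(2d)^v$ pairs with $|I|+|J|=v$. Consider a net point with at least $hv/2$ entries of modulus at least $2\epsilon$. The set $\Omega$ misses all those entries with probability at most $e^{-phv/2}$. A union bound over $v$, the pairs and the net points has total probability at most $d^{-10}$.

Suppose instead that $ph^2\ge Crn\log d$. Use a single net of $n\times n$ cores, mapped isometrically into $\mathcal F$. For a net point with at least $h^2$ entries of modulus at least $2\epsilon$, the probability of missing them all is at most $e^{-ph^2}$. The union bound is again at most $d^{-10}$.

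In either case, the net point approximating $\Delta_{I\times J}$ or $\Delta$ has enough such entries, so one of them is observed. At that entry, $|\Delta_{ij}|\ge\epsilon$. ∎

*Proof of the corollary.* The lower bounds are Theorem 3.5. On the event of Lemma A.2, we have

$$K\ge K_0,\qquad n^2/K\le CN\log d,\qquad h\ge cs/\log d.$$

Also $\min(1/s,n/s^2)\le2N/d^2$. Hence $m\ge CrN\log^3d$ implies, even at rate $p/2$, both the hypothesis of Lemma D.1 and condition (3) with $T=O(\log d)$. The last claim of the corollary follows by taking $L_0=0$, $R_0=d^{10}\sigma$ and $T=\lceil10\log_2d\rceil$.

For unrestricted $L^*$, extract independent sets $\Omega',\Omega''$ of rate $p/2$ by Lemma A.4. Choose $L_0\in\mathcal F_r$ with $\|\mathcal P_{\Omega'}(Y-L_0)\|_\infty\le\sigma d^2$, or $L_0=0$ if none exists. By Chebyshev's inequality, $L^*$ satisfies this constraint with probability at least $1-d^{-2}$. Lemma D.1 then gives

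$$\|L_0-L^*\|_F\le24\sigma d^4.$$

If $\sigma=0$, output $L_0$. Otherwise run Algorithm 1 on $\Omega''$ with $R_0=24\sigma d^4$ and $T=\lceil\log_2(24d^4)\rceil$. Then $2^{-T}R_0\le\sigma$, and the total failure probability is at most $d^{-2}+d^{-10}+d^{-7}<1/10$. ∎

## E Proof of Theorem 3.9

Since $K\ge r$, each of $P_LE_{[r]}$ and $P_RE_{[r]}$ has $r$ singular values in $[\sqrt{1-4\gamma},1]$. Thus $L^*$ has exactly $r$ nonzero singular values, all in $[1-4\gamma,1]\subseteq[3/4,1]$. We show that the optimal value of the program is at most $r/4$.

Let $\widehat L$ be a minimizer. The optimality conditions give a matrix $Z$ supported on $\Omega$ such that $\bar Z=P_LZP_R$ satisfies $\|\bar Z\|\le1$ and

$$\|\widehat L\|_*=\langle Z,\widehat L\rangle=\langle Z,L^*\rangle=\sum_{a\le r}\bar Z_{aa}.\tag{12}$$

**Bounds on $Z$.** For each row $i$, apply (4) to $\sum_{j:(i,j)\in\Omega}Q_Re_je_j^\top Q_R$. Its norm is at most $3p/2+C\gamma\log d\le1/4$. The same holds for each column with $Q_L$, and the total failure probability is at most $2d^{-11}$. On this event, each row or column $z$ of $Z$ has $\|Qz\|^2\le\|z\|^2/4$. Therefore

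$$d\ge\|\bar Z\|_F^2\ge\|Z\|_F^2-\|ZQ_R\|_F^2-\|Q_LZ\|_F^2\ge\tfrac12\|Z\|_F^2.$$

Let $J=\{a\le r:(a,a)\notin\Omega\}$ and $E=E_J$. Using $\|EQ_L\|\le2\sqrt\gamma$, we get

$$\|EZ\|_F\le2\|EZP_R\|_F\le2\big(\|E\bar Z\|_F+\|EQ_L\|\|Z\|_F\big)\le2\sqrt r+4\sqrt{2\gamma d}.$$

The same bound holds for $\|ZE\|_F$.

**Bounds on the observed signal.** We have $\mathbb E(r-|J|)=pr$. Since $J\subseteq[r]$,

$$\mathbb E\|\mathcal P_\Omega(EQ_R)\|_F^2\le4p\gamma r,\qquad\mathbb E\|\mathcal P_\Omega(Q_LE)\|_F^2\le4p\gamma r.$$

The matrix $Q_LEQ_R$ has rank at most $r$ and spectral norm at most $4\gamma$. Condition on $J$. The observed positions $(a,a)$ with $a\le r$ contribute at most $16\gamma^2(r-|J|)$ to $\|\mathcal P_\Omega(Q_LEQ_R)\|_F^2$. The other positions contribute at most $16p\gamma^2r$ in expectation. Hence

$$\mathbb E\|\mathcal P_\Omega(Q_LEQ_R)\|_F^2\le32p\gamma^2r.$$

With probability at least $4/5$, all four random quantities are at most 20 times these bounds on their means. Together with the earlier event, the probability is at least $3/4$.

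**Conclusion.** In (12), each index outside $J$ contributes at most one. Since $\langle Z,E\rangle=0$, the remaining indices contribute

$$\langle Z,P_LEP_R\rangle=-\langle ZE,\mathcal P_\Omega(Q_LE)\rangle-\langle EZ,\mathcal P_\Omega(EQ_R)\rangle+\langle Z,\mathcal P_\Omega(Q_LEQ_R)\rangle .$$

Cauchy–Schwarz gives

$$\|\widehat L\|_*\le C\big(pr+r\sqrt{p\gamma}+\gamma\sqrt{pdr}\big).$$

The hypotheses say that $p\le c$ and $\gamma^2pd\le cr$. For small $c$, the right side is therefore at most $r/4$.

Let $L^*=U\Sigma V^\top$ be a compact SVD. Then

$$\sqrt r\,\|\widehat L-L^*\|_F\ge\langle UV^\top,L^*-\widehat L\rangle\ge\|L^*\|_*-\|\widehat L\|_*\ge r/2.$$

Since $\|L^*\|_F\le\sqrt r$, the theorem follows. ∎
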